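# The Optimal Order of Jacobian Consistency for Smoothings of Weighted Complementarity Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the Jacobian of a smoothing function can approach the Clarke subdifferential of a weighted Fischer–Burmeister-type function on a symmetric cone. We allow every smoothing that has uniform error $O(\mu)$, an $O(1/\mu)$-Lipschitz Jacobian, and nonsingular Newton matrices for all strongly monotone linear problems. The Jacobian error is measured uniformly on compact sets on which the square root in the function has constant rank. If the weight has two zero spectral values in one simple component, no such smoothing is better than first order. For every other weight, we construct one whose error is eventually zero on each of these sets. For these weights, the best order is two if the usual smoothing path must be kept.

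## 1. Introduction

Let $\mathcal K\subset\mathbb R^n$ be a product of second-order cones (SOCs) with Jordan product $\circ$. Given a weight $w\in\mathcal K$ and a continuously differentiable map $F:\mathbb R^{2n+m}\to\mathbb R^{n+m}$, the weighted SOC complementarity problem asks for $(x,s,y)$ with

$$x\circ s=w,\qquad F(x,s,y)=0,\qquad x,s\in\mathcal K. \tag{1}$$

Such problems originate with Potra [1]. They make sense on every symmetric cone [2], and we work in that generality.

For a fixed $\tau\in(0,4)$, consider the complementarity function and its usual smoothing (see [3, 4])

$$\varphi(x,s)=x+s-\sqrt v,\qquad \varphi_\mu(x,s)=x+s-\sqrt{v+\mu^2e}, \tag{2}$$

where

$$v=x^2+s^2+(\tau-2)\,x\circ s+(4-\tau)w.$$

Jacobian consistency, introduced by Chen et al. [5], means that $\operatorname{dist}(\varphi_\mu'(x,s),\partial\varphi(x,s))\to0$ as $\mu\to0$. An algorithm that uses it must know how small $\mu$ has to be for a prescribed accuracy. Kanzow and Pieper [6] gave a computable threshold on the nonnegative orthant, and Hayashi et al. [7] treated the natural residual on SOCs. For (2) on SOCs, consistency and distance estimates are due to Ogasawara and Narushima [8] for $\tau=2$ and $w=0$, to Chi et al. [9] for the unweighted family, and to Liu et al. [10] for $\tau=3$ and any weight.

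The threshold in [10] is asymptotically proportional to the accuracy, so it is a first-order estimate. Since $\varphi_\mu'$ is only $O(1/\mu)$-Lipschitz, accuracy $\delta$ is obtained with a Lipschitz constant $O(1/\delta)$. We ask whether a different smoothing function can do better.

Our main contribution is to show that the weight decides this question. Call a smoothing *admissible* if it has the three properties listed in the abstract. For one SOC of dimension $n\ge3$, the orders are as follows (see Definitions 2 and 3).

| Weight | Order of $\varphi_\mu$ | Best admissible order with the zeros of $\varphi_\mu$ | Best admissible order |
|---|---|---|---|
| $w=0$ | 1 | 1 | 1 |
| $w\in\operatorname{bd}\mathcal K\setminus\{0\}$ | 1 | 2 | exact |
| $w\in\operatorname{int}\mathcal K$ | 2 | 2 | exact |

For a product of SOCs, the first-order barrier occurs exactly when some block of dimension at least three has zero weight. For the cone of positive semidefinite $r\times r$ matrices, it occurs exactly when $\operatorname{rank}w\le r-2$. The barrier follows from an inequality with dimension-free constants, which assumes no formula, symmetry or separability of the smoothing.

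The estimates in [6–10] are upper bounds for particular smoothings. Samakhoana and Grimmer [11] give lower bounds over all smoothings of sublinear functions and cones, but these concern the approximation of values and sets. We know of no earlier lower bound of this kind for Jacobian consistency. The statement resembles Godunov's theorem [12] that linear monotonicity-preserving difference schemes have order at most one.

Section 2 collects background and definitions. Section 3 studies $\varphi_\mu$ and constructs the higher-order smoothings. Section 4 proves the lower bounds and the classification, and Section 5 concludes.

## 2. Preliminaries

The following facts can be found in [13]. Let $\mathbb V$ be a Euclidean Jordan algebra of rank $r$, with unit $e$ and cone of squares $\mathcal K$. We use the inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$, so primitive idempotents have norm one. Using the Euclidean inner product on a product of SOCs would change only constants. The symbol $\preceq$ denotes both the order of $\mathcal K$ and the order of symmetric operators.

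Write $L(y)z=y\circ z$ and $Q(y)=2L(y)^2-L(y^2)$. Every $Q(y)$ maps $\mathcal K$ into itself, and $L(y)\succeq0$ for $y\in\mathcal K$. If $y\in\operatorname{int}\mathcal K$, then $L(y)$ and $Q(y)$ are positive definite and $Q(y)^{-1}=Q(y^{-1})$.

For an idempotent $f$, the eigenspaces of $L(f)$ are $\mathbb V(f,0)$, $\mathbb V(f,\frac12)$ and $\mathbb V(f,1)$. The first and last are subalgebras that annihilate each other, and multiplication by their elements preserves the middle one. A spectral decomposition $y=\sum\lambda_ic_i$ gives orthogonal Peirce spaces $\mathbb V_{ij}$, on which $L(y)$ acts as $(\lambda_i+\lambda_j)/2$. If $c_i$ and $c_j$ lie in the same simple component, then $\mathbb V_{ij}\ne\{0\}$. The ordered spectral values are 1-Lipschitz functions of $y$ [14].

For a smooth real function $g$, put $g(y)=\sum g(\lambda_i)c_i$. The derivative of this map acts on $\mathbb V_{ij}$ as the divided difference $g[\lambda_i,\lambda_j]$ [15]. Hence the map is Lipschitz with constant $\sup|g'|$. Its second derivative is bounded by $C_{\mathbb V}\sup|g''|$. This follows from $g(y)=g(L(y))e$ and the divided-difference formula for the second derivative of a function of a symmetric matrix [16, Section V.3].

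For $u=(x,s)$ and $h=(h_x,h_s)$ in $\mathbb V^2$, define

$$B(u,h)=x\circ h_x+s\circ h_s+\tfrac{\tau-2}{2}(x\circ h_s+s\circ h_x).$$

Thus $v=B(u,u)+(4-\tau)w$. We give $\mathbb V^2$ the Euclidean norm defined by

$$|u|^2=\operatorname{tr}B(u,u)=\tfrac\tau4\|x+s\|^2+\tfrac{4-\tau}4\|x-s\|^2=\|x+s\|^2-(4-\tau)\langle x,s\rangle. \tag{3}$$

Operator norms, Lipschitz constants and arc length refer to this norm.

Put $\omega=\sqrt v$ and $\omega_\mu=\sqrt{v+\mu^2e}$. Let $\sigma(u)$ be the smallest nonzero spectral value of $\omega(u)$, with $\sigma(u)=\infty$ if $\omega(u)=0$. Let $\kappa(w)$ be the largest number of zero spectral values that $w$ has in one simple component of $\mathbb V$. The Clarke subdifferential $\partial\varphi(u)$ is the convex hull of all limits of Jacobians of $\varphi$ at points tending to $u$.

**Definition 1.** The *defect* $\varepsilon(\psi)$ of a $C^1$ map $\psi:\mathbb V^2\to\mathbb V$ is the least $\varepsilon\ge0$ such that, for all $u$ and $h$,

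$$\psi'(u)h=0\ \Longrightarrow\ \langle h_x,h_s\rangle\le\varepsilon\,(\|h_x\|^2+\|h_s\|^2).$$

A nonzero $h$ has the form $(z,Mz)$ with $M$ positive definite exactly when $\langle h_x,h_s\rangle>0$. Therefore $\varepsilon(\psi)=0$ if and only if the Newton matrix of the system $s=Mx+q$, $\psi(x,s)=0$ is nonsingular at every point, for every positive definite $M$.

**Definition 2.** A *smoothing* of $\varphi$ is a family of $C^1$ maps $\psi_\mu:\mathbb V^2\to\mathbb V$, defined for small $\mu>0$, such that for some constant $C$,

$$\sup_u\|\psi_\mu(u)-\varphi(u)\|\le C\mu\qquad\text{and}\qquad \psi_\mu'\text{ is }(C/\mu)\text{-Lipschitz}.$$

It is *admissible* if $\varepsilon(\psi_\mu)=0$ for all $\mu$.

The Lipschitz condition prevents a gain of order by merely reparametrizing $\mu$.

**Definition 3.** Put $d_\psi(u)=\operatorname{dist}(\psi'(u),\partial\varphi(u))$ and

$$\mathcal C_R=\{u:|u|\le R,\ \sigma(u)\ge1/R\},\qquad \Delta_R(\mu)=\sup_{u\in\mathcal C_R}d_{\psi_\mu}(u).$$

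A smoothing has *order $p$* if $\Delta_R(\mu)=O(\mu^p)$ for every $R$. It is *exact* if, for every $R$, $\Delta_R(\mu)=0$ for all sufficiently small $\mu$.

Each compact set on which $\omega$ has constant rank lies in some $\mathcal C_R$, and each $\mathcal C_R$ is a finite union of such sets. For one SOC, Definition 3 thus requires uniformity on compact subsets of each of the three sets $\mathcal I,\mathcal B,\mathcal O$ used in [10].

## 3. Smoothing Functions

We first record the properties of $\omega$ that we need. For SOCs, the operator inequality behind Lemma 1(i) is due to Fukushima et al. [17]. Lipschitz continuity of the Fischer–Burmeister function on general symmetric cones was proved in [18].

**Lemma 1.**

(i) If $y\in\operatorname{int}\mathcal K$, $\theta>0$ and $B(u,u)\preceq\theta^2y^2$, then $\|L(y)^{-1}B(u,h)\|\le\theta|h|$ for all $h$.

(ii) The maps $\omega_\mu$ and $\omega$ are nonexpansive, and $\omega_\mu'$ is $(2/\mu)$-Lipschitz.

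(iii) If $\Omega$ is $C^1$ and $(1+\eta)$-Lipschitz with $\eta\ge0$, then $\varepsilon(x+s-\Omega)\le2\eta(2+\eta)/(4-\tau)$.

In particular, $\varphi_\mu$ is an admissible smoothing.

*Proof.* (i) By scaling, assume $\theta=1$. Put $a=\frac{\sqrt\tau}2(x+s)$ and $b=\frac{\sqrt{4-\tau}}2(x-s)$, and define $h_a,h_b$ from $h$ in the same way. Then $B(u,h)=a\circ h_a+b\circ h_b$ and $|h|^2=\|h_a\|^2+\|h_b\|^2$.

The operator $Q(y)^{-1}(Q(a)+Q(b))$ preserves $\mathcal K$ and sends $e$ to $Q(y)^{-1}(a^2+b^2)\preceq e$. It therefore maps the order interval $[-e,e]$ into itself and has spectral radius at most one. It is similar to the symmetric operator $Q(y)^{-1/2}(Q(a)+Q(b))Q(y)^{-1/2}$, so $Q(a)+Q(b)\preceq Q(y)$. Adding $L(a^2)+L(b^2)\preceq L(y^2)$ gives $L(a)^2+L(b)^2\preceq L(y)^2$. This says that $L(y)^{-1}[L(a),L(b)]$ has norm at most one.

(ii) Differentiating $\omega_\mu^2=v+\mu^2e$ twice gives

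$$\omega_\mu'h=L(\omega_\mu)^{-1}B(u,h),\qquad L(\omega_\mu)\,\omega_\mu''[h,k]=B(h,k)-(\omega_\mu'h)\circ(\omega_\mu'k).$$

Part (i) yields $\|\omega_\mu'\|\le1$. Since $L(\omega_\mu)\succeq\mu I$ and $\|y\circ z\|\le\|y\|\|z\|$, we get $\|\omega_\mu''\|\le2/\mu$. Finally, $\|\omega_\mu-\omega\|\le\sqrt r\mu$, so $\omega$ is nonexpansive too.

(iii) If $h_x+h_s=\Omega'(u)h$, then (3) gives

$$(4-\tau)\langle h_x,h_s\rangle=\|h_x+h_s\|^2-|h|^2\le\eta(2+\eta)|h|^2.$$

Now use $|h|^2\le2(\|h_x\|^2+\|h_s\|^2)$. □

Fix $u$, write $\omega(u)=\sum\sigma_ic_i$, and let $f=\sum_{\sigma_i=0}c_i$. Define

$$J(u)h=L(\omega(u))^\dagger B(u,h),$$

where $\dagger$ denotes the pseudoinverse. The averaging argument in the next proof is adapted from [8, 10].

**Lemma 2.**

(i) We have $f\circ x=f\circ s=f\circ w=0$, and $B(u,h)$ is orthogonal to $\ker L(\omega)=\mathbb V(f,1)$. The map $\omega$ is differentiable at $u$ if and only if $f=0$.

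(ii) Every $W\in\partial\omega(u)$ satisfies $\|W\|\le1$ and $L(\omega)Wh=B(u,h)$. Moreover, $J(u)\in\partial\omega(u)$.

(iii) We have $\|\omega_\mu'(u)-J(u)\|\le2\mu/\sigma(u)$. If $f=0$, the bound $\mu^2/(2\sigma(u)^2)$ also holds.

Thus $\varphi_\mu$ has order one, and it has order two if $w\in\operatorname{int}\mathcal K$.

*Proof.* (i) With $a,b$ as above,

$$0=\langle v,f\rangle=\langle a,L(f)a\rangle+\langle b,L(f)b\rangle+(4-\tau)\langle w,f\rangle.$$

All three terms are nonnegative, so $f$ annihilates $a$, $b$ and $w$. For $y\in\mathbb V(f,1)$, it follows that $\langle B(u,h),y\rangle=\langle h_a,a\circ y\rangle+\langle h_b,b\circ y\rangle=0$.

If $f=0$, then $\omega$ is smooth near $u$. Otherwise, the points $u_t=u+(0,tf)$ satisfy $\omega(u_t)=\omega(u)+|t|f$, so $\omega$ is not differentiable at $u$.

(ii) The first two assertions hold at points of differentiability and pass to limits and convex combinations. If $f=0$, then $J(u)=\omega'(u)$. Otherwise, (i) shows that as $t\downarrow0$,

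$$\tfrac12\big(\omega'(u_t)+\omega'(u_{-t})\big)=L(\omega+tf)^{-1}B(u,\cdot)\longrightarrow J(u).$$

Both Jacobians on the left are bounded, so $J(u)\in\partial\omega(u)$.

(iii) We have $J-\omega_\mu'=(I-L(\omega_\mu)^{-1}L(\omega))J$. The range of $J$ involves only those $\mathbb V_{ij}$ with $\sigma_i+\sigma_j>0$. On these, the first factor acts as

$$1-\frac{\sigma_i+\sigma_j}{\sqrt{\sigma_i^2+\mu^2}+\sqrt{\sigma_j^2+\mu^2}}.$$

This number lies in $[0,2\mu/\sigma(u)]$, and it is at most $\mu^2/(2\sigma(u)^2)$ when $f=0$. □

Say that a linear map has *multipliers* $m_{ij}$ at $u$ if its value at $h$ is obtained by multiplying each $\mathbb V_{ij}$-component of $2B(u,h)$ by $m_{ij}$. By Lemma 2(i), only pairs with $\sigma_i+\sigma_j>0$ matter. The map $J(u)$ has multipliers $1/(\sigma_i+\sigma_j)$, and the derivative of $u\mapsto g(v(u))$ has multipliers $g[\sigma_i^2,\sigma_j^2]$.

We fix two even $C^\infty$ functions. The cutoff $\chi$ equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. The function $\gamma$ satisfies

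$$|\gamma'|\le1,\qquad \gamma(t)=\sqrt{1+t^2}\ \text{ on }[0,1],\qquad \gamma(t)=t\ \text{ on }[3,\infty).$$

It exists because $0<3-\sqrt2<2$. Put $\hat\omega_\mu=\mu\gamma(\omega/\mu)$. Then $\hat\omega_\mu=g_\mu(v)$, where $g_\mu$ is smooth near $[0,\infty)$ and

$$g_\mu(0)=\mu,\qquad g_\mu(\lambda)=\sqrt\lambda\quad\text{for }\lambda\ge9\mu^2. \tag{4}$$

**Lemma 3.** The map $\hat\omega_\mu$ is nonexpansive, and $x+s-\hat\omega_\mu$ is an admissible smoothing.

*Proof.* The map $\hat\omega_\mu$ is a composition of nonexpansive maps, and $\hat\omega_\mu-\omega=O(\mu)$ uniformly. Define $k(t)=t$ for $t\le1$ and $k(t)=\gamma(\sqrt{t^2-1})$ for $t\ge1$. Then $k(t)=t$ for $t\le\sqrt2$, the function $k$ is smooth with bounded $k'$ and $k''$, and

$$\hat\omega_\mu=\mu k(\omega_\mu/\mu). \tag{5}$$

The chain rule and Lemma 1(ii) give $\hat\omega_\mu''=O(1/\mu)$. The defect is zero by Lemma 1(iii). □

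Where $\omega$ is singular, $\hat\omega_\mu$ still has an error of order $\mu$ in the multipliers that pair a zero spectral value with a nonzero one. The next lemma removes it. This is possible because a weight with only one zero spectral value makes $\omega_\mu$ a strict contraction near bounded parts of the nonsmooth set, with a margin independent of $\mu$.

**Lemma 4.** If $\kappa(w)\le1$, there are maps $E_\mu$ such that:

(i) $x+s-\hat\omega_\mu-E_\mu$ is an exact admissible smoothing;

(ii) $\varphi_\mu-E_\mu$ is an admissible smoothing of order two with the same zeros as $\varphi_\mu$.

*Proof.* Let $\Omega_\mu$ denote either $\hat\omega_\mu$ or $\omega_\mu$. We shall make $\Omega_\mu+E_\mu$ nonexpansive and compare its Jacobian with $J$. Both tasks can be done componentwise, so assume that $\mathbb V$ is simple. If $w\in\operatorname{int}\mathcal K$, take $E_\mu=0$ and use (4) and Lemma 2(iii).

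Otherwise, let $c$ be the primitive idempotent with $c\circ w=0$, and choose $\lambda>0$ with $(4-\tau)w\succeq\lambda(e-c)$. By Lemma 2(i), the nonsmooth set of $\omega$ is the subspace $\mathcal B=\mathbb V(c,0)^2$. Write $u=p+q$ with $p\in\mathcal B$ and $q\perp\mathcal B$.

*The correction.* The element $\omega(p)$ depends smoothly on $p\in\mathcal B$. Its spectral values are $\sigma_1=0$ and $\sigma_2,\dots,\sigma_r\ge\sqrt\lambda$. Let $T(p)$ be the restriction of $2L(\omega(p))$ to $\mathbb V(c,\frac12)$. It acts on $\mathbb V_{1j}$ as $\sigma_j$. Since $B(p,q)\in\mathbb V(c,\frac12)$, we may define, for an integer $N\ge1$,

$$G(u)=2T(p)^{-2}B(p,q),\qquad E_\mu(u)=\mu\,\chi\!\Big(\frac{4|q|}{\sqrt\tau\,\mu}\Big)\chi\!\Big(\frac{|p|}{N}\Big)G(u). \tag{6}$$

When $r=1$, we take $G=0$. The map $E_\mu$ is supported in

$$U=\{u:|q|\le\sqrt\tau\mu/4,\ |p|\le N\}.$$

The map $G$ is smooth, independent of $\mu$, and zero on $\mathcal B$. Hence, for fixed $N$ and uniformly in $u$,

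$$E_\mu=O(\mu^2),\qquad E_\mu'=O(\mu),\qquad E_\mu''=O(1). \tag{7}$$

*Admissibility.* On $U$ we have $|q|\le\mu/2$. With $D=\max\{1,2N^2/\lambda\}$, this gives

$$B(u,u)\preceq2B(p,p)+2B(q,q)\preceq2N^2(e-c)+\mu^2e\preceq D\big((4-\tau)w+\mu^2e\big).$$

Thus $B(u,u)\preceq\frac D{D+1}\omega_\mu^2$, and Lemma 1(i) yields

$$\|\omega_\mu'\|\le\sqrt{D/(D+1)}<1\quad\text{on }U. \tag{8}$$

On $U$ we also have $\|\omega(u)-\omega(p)\|\le\mu/2$. For small $\mu$, one spectral value of $\omega_\mu(u)$ is therefore below $\sqrt2\mu$, and the others are at least $\sqrt\lambda/2$. The function $\mu k(t/\mu)$ equals $t$ in the first range and $\sqrt{t^2-\mu^2}$ in the second. Its divided differences at these spectral values are $1+O(\mu^2)$. By (5), $\|\hat\omega_\mu'\|\le(1+O(\mu^2))\|\omega_\mu'\|$ on $U$.

Together with (7) and (8), this gives $\mu_N>0$ such that, for $\mu\le\mu_N$ and both choices of $\Omega_\mu$,

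$$\|E_\mu\|\le\mu/4,\qquad\|E_\mu''\|\le1/\mu,\qquad\|\Omega_\mu'\|+\|E_\mu'\|<1\quad\text{on }U.$$

Arrange that $\mu_N\downarrow0$, and use the radius $N$ in (6) when $\mu\in(\mu_{N+1},\mu_N]$. Then $N\to\infty$ as $\mu\to0$. The map $\Omega_\mu+E_\mu$ is nonexpansive, so both families are admissible smoothings by Lemmas 1 and 3.

*The order.* Fix $R$ and let $\mu$ be small. If $u\in\mathcal C_R\setminus\mathcal B$, then $1/R\le\sigma(u)\le|q|$, so $E_\mu$ vanishes near $u$. Here $\hat\omega_\mu'=J$ by (4), and $\omega_\mu'=J+O(\mu^2)$ by Lemma 2(iii).

If $u\in\mathcal C_R\cap\mathcal B$, then $E_\mu'(u)=\mu G'(u)$. This map has multipliers $\mu/\sigma_j^2$ at the pairs $(1,j)$, $j\ge2$, and zero elsewhere. At these pairs, the multipliers of $\hat\omega_\mu'$ and $\omega_\mu'$ are

$$\frac{\sigma_j-\mu}{\sigma_j^2}\qquad\text{and}\qquad\frac{\sqrt{\sigma_j^2+\mu^2}-\mu}{\sigma_j^2}. \tag{9}$$

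After the correction they become $1/\sigma_j$ and $(1+O(\mu^2))/\sigma_j$. For $i,j\ge2$, they are $1/(\sigma_i+\sigma_j)$ and $(1+O(\mu^2))/(\sigma_i+\sigma_j)$. Since $\|J\|\le1$, the first family is exact and the second has order two.

*The zeros.* On $U$, (3) and $\omega_\mu\succeq\mu e$ give

$$\langle\varphi_\mu(u),c\rangle\le\frac{2|q|}{\sqrt\tau}-\mu\le-\frac\mu2.$$

Hence neither $\varphi_\mu$ nor $\varphi_\mu-E_\mu$ vanishes on $U$. Outside $U$ the two maps agree. □

For an arbitrary weight, exactness can be obtained at the price of a defect slightly larger than $\mu$.

**Lemma 5.** Let $w\in\mathcal K$, and let $\epsilon(\mu)/\mu\to\infty$ as $\mu\to0$. There is an exact smoothing with $\varepsilon(\psi_\mu)\le\epsilon(\mu)$.

*Proof.* For $\ell\ge2\mu$, put

$$\Omega=\hat\omega_\mu-\mu\chi(\omega_\mu/\ell),\qquad\psi_\mu=x+s-\Omega.$$

The extra term is $O(\mu)$, its derivative is $O(\mu/\ell)$, and its second derivative is $O(1/\mu)$. So $\psi_\mu$ is a smoothing, and Lemma 1(iii) gives $\varepsilon(\psi_\mu)\le C\mu/\ell$ with $C$ independent of $\mu$ and $\ell$. Choose $\ell=\max\{2\mu,C\mu/\epsilon(\mu)\}$, which tends to zero.

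By (4), $\Omega=g(v)$ for a smooth $g$ with $g(0)=0$ and $g(\lambda)=\sqrt\lambda$ for $\sqrt\lambda\ge\max\{3\mu,\ell\}$. For small $\mu$, the maps $\Omega'$ and $J$ therefore have the same multipliers at every point of $\mathcal C_R$. □

## 4. The Order of Jacobian Consistency

We now prove the lower bounds. The first step turns the infinitesimal condition in Definition 1 into a statement about distant points. It uses Minty's change of variables [19].

**Lemma 6.** Let $\psi$ be $C^1$ with $\psi-\varphi$ bounded. If $\psi(u+(\xi,\zeta))=\psi(u)$, then

$$\langle\xi,\zeta\rangle\le\varepsilon(\psi)\,(\|\xi\|^2+\|\zeta\|^2).$$

*Proof.* Suppose not. Put $p=(\xi+\zeta)/2$ and $q=(\xi-\zeta)/2$, so that $\|p\|>\|q\|$. Define

$$Az=\frac{\langle p,z\rangle}{\|p\|^2}\,q,\qquad Zz=(z+Az,\ z-Az).$$

Then $\|A\|=\|q\|/\|p\|<1$ and $Zp=(\xi,\zeta)$. For $h=Zz$ with $z\ne0$,

$$\frac{\langle h_x,h_s\rangle}{\|h_x\|^2+\|h_s\|^2}\ge\frac{1-\|A\|^2}{2(1+\|A\|^2)}=\frac{\langle\xi,\zeta\rangle}{\|\xi\|^2+\|\zeta\|^2}>\varepsilon(\psi).$$

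Hence $H(z)=\psi(u+Zz)$ has a nonsingular Jacobian everywhere. By (3) and the nonexpansiveness of $\omega$,

$$\|H(z)\|\ge\Big(2-\sqrt{\tau+(4-\tau)\|A\|^2}\Big)\|z\|-\text{const},$$

and the coefficient of $\|z\|$ is positive. By Hadamard's theorem, a norm-coercive $C^1$ map $\mathbb V\to\mathbb V$ with everywhere nonsingular Jacobian is a homeomorphism [20, Section 5.3]. This contradicts $H(0)=H(p)$. □

Suppose now that $\kappa(w)\ge2$. Choose orthogonal primitive idempotents $c_1,c_2$ in one simple component, both annihilating $w$, and put $f=c_1+c_2$. Let $y_1=c_1-c_2$, and choose $y_2\in\mathbb V_{12}$ with $y_2^2=f$. Since $y_1^2=f$ and $y_1\circ y_2=0$, the elements

$$c(\theta)=\tfrac12(f+y_1\cos\theta+y_2\sin\theta)$$

form a circle of primitive idempotents with $c(\theta)+c(\theta+\pi)=f$. For $\varrho>0$, define

$$X(\theta)=(e-f+\varrho c(\theta),\ w),\qquad S(\theta)=(e-f,\ w+\varrho c(\theta)).$$

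Let $\Gamma_\varrho$ be the union of these two circles and the segment from $X(0)$ to $S(0)$. Each circle has length $\sqrt2\pi\varrho$, and the total length is less than $11\varrho$.

On both circles, $\omega=e-f+w+\varrho c(\theta)$ and $\varphi=0$. At the point $(1-t)X(0)+tS(0)$ of the segment,

$$\omega=e-f+w+\varrho\sqrt{1-(4-\tau)t(1-t)}\;c_1. \tag{10}$$

Thus $\omega$ has exactly one zero spectral value at every point of $\Gamma_\varrho$, and $\sigma\ge\min\{1,\varrho\sqrt\tau/2\}$ there. In particular, $\Gamma_\varrho\subset\mathcal C_R$ for some $R$.

**Lemma 7.** Let $\psi$ be $C^1$. If each of $u_0,u_1$ lies on one of the two circles, then

$$\|\psi(u_0)-\psi(u_1)\|\le\int_{\Gamma_\varrho}d_\psi,$$

where the integral is taken with respect to arc length.

*Proof.* The function $d_\psi$ is locally bounded and lower semicontinuous, so the integral exists. We claim that along each of the three curves,

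$$\tfrac{d}{dt}\,\omega(u(t))=W\dot u(t)\quad\text{for every }W\in\partial\omega(u(t)). \tag{11}$$

For the circles, consider the commutator $D=[L(y_2),L(y_1)]$, which is a derivation of $\mathbb V$ [13]. It annihilates $\mathbb V(f,0)$ and $f$, and it satisfies $Dy_1=y_2$ and $Dy_2=-y_1$. Thus $Dw=0$ and $Dc(\theta)=c'(\theta)$. The automorphisms $\exp(tD)$ commute with $\omega$, so $\omega'(u)Du=D\omega(u)$ wherever $\omega$ is differentiable. Taking limits and convex combinations gives $WDu=D\omega(u)$ for all $W\in\partial\omega(u)$. This is (11) on the circles.

On the segment, both sides of (11) solve $L(\omega)z=B(u,\dot u)$, and $\ker L(\omega)=\mathbb Rc_2$. The left side is orthogonal to $c_2$ by (10). It remains to show that $\langle W\dot u,c_2\rangle=0$, and we may assume $W=\lim\omega'(u^k)$ with $u^k\to u$.

Let $\sigma^k>0$ be the smallest spectral value of $\omega(u^k)$ and $c^k$ its idempotent, so that $c^k\to c_2$. Let $h^k$ be the projection of $\dot u$ onto $\mathbb V(c^k,0)^2$. Since $\dot u\in\mathbb V(c_2,0)^2$, we have $h^k\to\dot u$. Moreover,

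$$\sigma^k\langle\omega'(u^k)h^k,c^k\rangle=\langle B(u^k,h^k),c^k\rangle=0.$$

Dividing by $\sigma^k$ and passing to the limit proves the claim.

By (11), $\|\frac d{dt}(\psi-\varphi)(u(t))\|\le d_\psi(u(t))\,|\dot u(t)|$. Integrate along a simple path in $\Gamma_\varrho$ from $u_0$ to $u_1$, and use $\varphi(u_0)=\varphi(u_1)=0$. □

A small Jacobian error thus puts both circles close to one level set of $\psi$. We show that such a level set cannot be both nearly monotone and gently curved.

**Theorem 1.** Let $\kappa(w)\ge2$, $\varrho>0$ and $\alpha=2-\sqrt\tau$. Let $\psi:\mathbb V^2\to\mathbb V$ be a $C^1$ map such that $\psi-\varphi$ is bounded and $\psi'$ is $\Lambda$-Lipschitz, where $\Lambda\ge1/\varrho$. If $\varepsilon(\psi)\le\alpha/(400\Lambda\varrho)$, then

$$\int_{\Gamma_\varrho}\operatorname{dist}\big(\psi'(u),\partial\varphi(u)\big)>\frac{\alpha^2}{10^4\,\Lambda}. \tag{12}$$

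*Proof.* Let $I$ be the integral and put $t=\alpha/(100\Lambda)$, so that $t\le\varrho/50$. Suppose that (12) fails, that is, $I\le\alpha t/100$.

*A kernel direction.* The first circle is longer than $4\varrho$. Hence there are $u_0=X(\theta)$ and $V\in\partial\varphi(u_0)$ with

$$\|\psi'(u_0)-V\|\le\frac I{4\varrho}\le\frac{\alpha}{20000}. \tag{13}$$

Write $c=c(\theta)$, $\bar c=c(\theta+\pi)$ and $Vh=h_x+h_s-Wh$, where $W\in\partial\omega(u_0)$.

If $h\in\mathbb R\bar c\times\mathbb R\bar c$, then $B(u_0,h)=0$, so $Wh\in\mathbb R\bar c$ by Lemma 2(ii). Thus $V$ maps this plane into a line. Choose $h=(\beta_1\bar c,\beta_2\bar c)$ with $Vh=0$, scaled so that $|\beta_1|,|\beta_2|\le1$ and one of them equals $-1$. Then $|h|\le2$.

If $\beta_1=-1$, put $u_1=S(\theta+\pi)$. Otherwise, put $u_1=X(\theta+\pi)$. In these two cases, $(\xi_0,\zeta_0)=u_0+th-u_1$ equals

$$\big(\varrho c-t\bar c,\ (t\beta_2-\varrho)\bar c\big)\qquad\text{and}\qquad\big(\varrho c+(t\beta_1-\varrho)\bar c,\ -t\bar c\big),$$

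respectively. In both cases,

$$\langle\xi_0,\zeta_0\rangle\ge0.98\,t\varrho,\qquad\|\xi_0+\zeta_0\|\le1.5\varrho,\qquad\|\xi_0\|^2+\|\zeta_0\|^2\le2.1\varrho^2. \tag{14}$$

*Moving to the level set of $u_1$.* Define $H(z)=\psi(u_0+th+(z,z))-\psi(u_1)$. Lemma 7, (13) and Taylor's formula give

$$\|H(0)\|\le I+\frac{2tI}{4\varrho}+2\Lambda t^2\le2I+2\Lambda t^2\le\frac{\alpha t}{25}.$$

Since $|(z,z)|=\sqrt\tau\|z\|$ and $\|W\|\le1$, we have $\langle V(z,z),z\rangle\ge\alpha\|z\|^2$. For $\|z\|\le t/10$, the point $u_0+th+(z,z)$ is within $2.2t$ of $u_0$. At all such points,

$$\|\psi'-V\|\le\frac\alpha{20000}+2.2\Lambda t<\frac\alpha4.$$

Consequently, on the sphere $\|z\|=t/10$,

$$\langle H(z),z\rangle\ge\frac\alpha2\|z\|^2-\frac{\alpha t}{25}\|z\|>0.$$

By Brouwer's theorem, $H(z)=0$ for some $z$ with $\|z\|\le t/10$.

*The contradiction.* Put $(\xi,\zeta)=(\xi_0+z,\zeta_0+z)$. Then $\psi(u_1+(\xi,\zeta))=\psi(u_1)$. By (14),

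$$\langle\xi,\zeta\rangle\ge(0.98-0.15)\,t\varrho>0.8\,t\varrho,\qquad\|\xi\|^2+\|\zeta\|^2\le3\varrho^2.$$

Lemma 6 gives $\varepsilon(\psi)>t/(4\varrho)=\alpha/(400\Lambda\varrho)$, contrary to the hypothesis. □

For comparison, take $\psi=\varphi_\mu$ and $\Lambda=2/\mu$, with $\varrho\le1$. Lemma 2(iii) bounds the integral in (12) by $88/(\sqrt\tau\Lambda)$. So for these $\varrho$, (12) is sharp up to a factor that depends only on $\tau$.

We can now state the classification.

**Theorem 2.** Let $\mathcal K$ be a symmetric cone, $w\in\mathcal K$ and $\tau\in(0,4)$.

(i) Suppose $\kappa(w)\ge2$. Every smoothing with defect $O(\mu)$, and in particular every admissible smoothing, satisfies

$$\liminf_{\mu\to0}\Delta_R(\mu)/\mu>0\quad\text{for some }R.$$

If such a smoothing has order one, there is also a fixed point $u$ at which $d_{\psi_\mu}(u)$ is not $o(\mu)$. The admissible smoothing $\varphi_\mu$ attains order one. Any defect allowance $\epsilon(\mu)$ with $\epsilon(\mu)/\mu\to\infty$ permits an exact smoothing.

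(ii) Suppose $\kappa(w)\le1$. There is an exact admissible smoothing. There is also an admissible smoothing of order two with the same zeros as $\varphi_\mu$.

(iii) For every weight, a smoothing that vanishes on the zeros of $\varphi_\mu$ satisfies

$$\liminf_{\mu\to0}\Delta_R(\mu)/\mu^2>0\quad\text{for some }R.$$

*Proof.* (i) Choose $C$ such that $\psi_\mu'$ is $(C/\mu)$-Lipschitz and $\varepsilon(\psi_\mu)\le C\mu$. Put $\varrho=\alpha/(400C^2)$. For small $\mu$, Theorem 1 applies with $\Lambda=C/\mu$ and gives

$$\int_{\Gamma_\varrho}\frac{d_{\psi_\mu}}{\mu}>\frac{\alpha^2}{10^4C}.$$

The first assertion follows for any $R$ with $\Gamma_\varrho\subset\mathcal C_R$.

If the order is one, these integrands are uniformly bounded. Along any sequence $\mu_k\to0$, the reverse Fatou lemma then gives $\limsup_k d_{\psi_{\mu_k}}(u)/\mu_k>0$ on a subset of $\Gamma_\varrho$ of positive length. The remaining assertions follow from Lemmas 1, 2 and 5.

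(ii) This is Lemma 4.

(iii) Put $w_\mu=w+\mu^2e/(4-\tau)$. For $t\ge1$, let $u_\mu(t)=(te,w_\mu/t)$ and $y=te+w_\mu/t$. At $u_\mu(t)$ we have $v=y^2-\mu^2e$. Hence $\varphi_\mu$, and with it $\psi_\mu$, vanishes on this curve, whereas

$$\varphi(u_\mu(t))=y-\sqrt{y^2-\mu^2e}=\frac{\mu^2}2\,(te+w/t)^{-1}+O(\mu^4).$$

Fix $t_1>1$ so large that $(t_1e+w/t_1)^{-1}\ne(e+w)^{-1}$. For $\mu\le\frac12$, the arcs $u_\mu([1,t_1])$ have bounded length, lie in one set $\mathcal C_R$, and consist of points where $\varphi$ is smooth. For small $\mu$, the values of $\psi_\mu-\varphi$ at their two ends differ by at least a fixed positive multiple of $\mu^2$. Integrating $\psi_\mu'-\varphi'$ along the arcs proves the claim. □

**Remark.** The correction in Lemma 4 cannot be omitted. Let $\mathbb V$ be simple with $r\ge2$, let $\kappa(w)=1$, and let $c$ be as in that lemma. Take $u=(e-c,0)$ and $h=(z,0)$ with $0\ne z\in\mathbb V(c,\frac12)$, so that $B(u,h)=z/2$. By Lemma 2(ii), $Wh$ and $J(u)h$ have the same $\mathbb V(c,\frac12)$-component for every $W\in\partial\omega(u)$. By (9), $d_{\varphi_\mu}(u)$ is at least a positive multiple of $\mu$ for small $\mu$. This gives the remaining entry of the table in Section 1.

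## 5. Conclusions

Among admissible smoothings of (2), the first-order Jacobian consistency established in [10] is optimal exactly when the weight has two zero spectral values in one simple component. In that case the nonsmooth set contains circles along which two orthogonal idempotents change places, and this forces the trade-off (12) between smoothness and Jacobian accuracy. For all other weights, order two is attainable and optimal if the zeros of $\varphi_\mu$ are kept, and exact consistency is attainable if they may move.

These bounds concern the accuracy of the Jacobian relative to its Lipschitz constant. They do not limit the convergence rate of a method that may take $\mu$ arbitrarily small. The natural residual ($\tau=0$) is not covered. We also leave open whether, for $\kappa(w)\ge2$, an admissible smoothing can have error $o(\mu)$ at every individual point. By Theorem 2(i), its error could not be $O(\mu)$ uniformly on every $\mathcal C_R$.
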